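# The Price of Variational Thompson Sampling Is 9/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling can be carried over to language models by fine-tuning them on the objective of Variational Bayesian Optimistic Sampling (VBOS). The existing regret bound treats the maximizer of this objective as the ideal policy and charges for any departure from it. We ask what it costs to reach that maximizer. For every Gaussian prior on a finite domain under which any three rewards are jointly nondegenerate, we prove that the Bayesian regret of exact VBOS is asymptotically **9/4 times that of the Bayes-optimal policy**. The ratio does not depend on the kernel, the noise level, or the number of candidates. We also prove a converse for inexact policies: accurate fine-tuning inherits the factor 9/4, and every asymptotically optimal policy accumulates a Bregman divergence from VBOS of larger order than its own regret. The loss can be removed. Raising the bonus from $\sqrt{2\ln(1/\pi_x)}$ to $\sqrt{2\ln(\nu/\pi_x)}$, for any fixed $\nu>1$, makes the maximizer asymptotically Bayes-optimal.

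## 1 Introduction

An agent that replaces an intractable decision rule by a variational objective can err in two ways. It may optimize the objective poorly, or the objective may ask for the wrong behavior. More computation addresses only the first.

This distinction arises in Bayesian optimization over discrete domains. Thompson sampling selects a candidate according to its posterior probability of maximality (PoM), which is hard to sample when the domain is large. VBOS (O'Donoghue & Lattimore, 2021) substitutes the maximizer of a concave function of the posterior marginals. Menet et al. (2026a) use this function to fine-tune language models in their algorithm ToSFiT. They bound its regret by a term of order $\tilde{\mathcal O}(\sqrt{T\gamma^T})$ plus the cumulative Bregman divergence from exact VBOS. Their bound does not say how good the target is, or whether approaching it always helps.

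In this work, we answer both questions at the level of leading constants. Our contributions are:

1. We determine the exact asymptotic Bayesian regret for a family of variational objectives. For VBOS it is $9/4$ times the optimum (Theorem 1).
2. We prove a tradeoff between regret and divergence from VBOS that holds for every policy, and thus for every model and optimizer (Theorem 2).
3. We give a one-line change of the objective that attains the optimum. We also show that rescaling the bonus cannot do so in general (Proposition 2).

## 2 Preliminaries

Let $X$ be finite with $|X|\ge2$, and let $R\sim\mathcal N(\mu,K)$ be the reward vector, with $R^*:=\max_xR_x$. In round $t$, the agent draws $x^t\sim\pi^t$ and observes $R_{x^t}$ with independent $\mathcal N(0,\sigma_n^2)$ noise, where $\sigma_n>0$. The policy $\pi^t$ is determined by the history $\mathcal H^t$, which includes the agent's past internal randomness. We write $\mu_x^t$ and $\sigma_x^t$ for the posterior mean and standard deviation of $R_x$, and $\Phi$ for the standard normal distribution function.

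**Assumption 1.** Every principal submatrix of $K$ of order at most three is nonsingular.

This covers all strictly positive definite kernels. It also covers linear kernels on distinct unit-norm embeddings with a constant entry appended, because no three points of a sphere are collinear. ToSFiT uses such low-rank kernels for text and proteins.

### 2.1 The Bayes-Optimal Benchmark

The Bayesian regret is $\mathrm{Reg}_T:=\mathbb E\sum_{t\le T}(R^*-R_{x^t})$. Let $\mathrm{Reg}_T^*$ be its infimum over all policies, including those that know $T$. With $p_{ax}$ the prior density of $R_a-R_x$, define

$$
\Lambda:=\sum_{a\ne x}p_{ax}(0)\,\mathbb P[R_a=R^*\mid R_a-R_x=0],\qquad L_T:=\tfrac12\sigma_n^2\Lambda\ln^2T,
$$

where the sum runs over ordered pairs. Lai (1987) identified $L_T$ as the optimal regret for priors with regular conditional densities. Since $K$ may be singular here, we derive this benchmark again within our proofs. All limits are taken as $T\to\infty$ with the prior fixed.

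### 2.2 Variational Bayesian Optimistic Sampling

Exact VBOS plays the maximizer $\tilde\pi^t$ of

$$
\mathcal V^t(\pi):=\sum_x\pi_x\Big(\mu_x^t+\sigma_x^t\sqrt{2\ln(1/\pi_x)}\Big)
$$

over the simplex. For any policy, set $D_t:=\mathcal V^t(\tilde\pi^t)-\mathcal V^t(\pi^t)$ and $\mathcal D_T:=\mathbb E\sum_{t\le T}D_t$. Menet et al. (2026a) show that $D_t$ is a Bregman divergence and that, when $K_{x,x}\le1$,

$$
\mathrm{Reg}_T\le\sqrt{C_{\sigma_n}HT\gamma^T}+\mathcal D_T.\tag{1}
$$

Here $C_{\sigma_n}=4/\ln(1+\sigma_n^{-2})$, $H$ is the expected average entropy of the policy, and $\gamma^T$ is the maximal information gain.

## 3 A Family of Variational Objectives

Policy-gradient fine-tuning sees its objective through a pseudo reward of the form $\mu_x^t+\sigma_x^t\,b(\pi_x)$. We classify objectives by the behavior of $b$ at the two ends of the unit interval.

**Definition 1.** Let $\beta\ge1$ and $\tau\ge0$. A *bonus of type* $(\beta,\tau)$ is a continuous, strictly decreasing $b:(0,1)\to\mathbb R$ such that $b(1/2)\ge0$, $\sup_{p\le1/2}\Phi(-b(p))/p<\infty$, and

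$$
\lim_{p\to0}\frac{b(p)}{\sqrt{2\ln(1/p)}}=\beta,\qquad\lim_{q\to0}-\sqrt{2q}\;b(1-q)=\tau.
$$

The *$b$-policy* plays the maximizer of $\mathcal V_b^t(\pi):=\sum_x\big(\pi_x\mu_x^t+\sigma_x^t\int_0^{\pi_x}b\big)$.

The objective is strictly concave, and its maximizer is interior because $b(0+)=\infty$. The maximizer is therefore characterized by a threshold $\kappa$ with

$$
\mu_x^t+\sigma_x^t\,b(\pi_x)=\kappa\quad\text{for all }x.\tag{2}
$$

**Proposition 1.** Let $b_V(p):=\sqrt{2\ln(1/p)}-1/\sqrt{2\ln(1/p)}$. The following are bonuses of the stated types.

| Objective | $b(p)$ | $(\beta,\tau)$ | $(\beta+\tau/2)^2$ |
|---|---|---|---|
| VBOS | $b_V(p)$ | $(1,1)$ | $9/4$ |
| VBOS with $\sigma^t$ multiplied by $\alpha\ge1$ | $\alpha\,b_V(p)$ | $(\alpha,\alpha)$ | $9\alpha^2/4$ |
| VBOS with $\sqrt{2\ln(\nu/\pi_x)}$, $\nu>1$ | $b_V(p/\nu)$ | $(1,0)$ | $1$ |
| F-LITE (Menet et al., 2025) | $-\Phi^{-1}(p)$ | $(1,0)$ | $1$ |

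**Interpretation as Duplication.** The third row is our proposed objective, and it costs the same to optimize as VBOS. For $\nu=2$, its maximizer is ordinary VBOS run on a domain in which every candidate is listed twice: by symmetry, each copy of $x$ receives probability $\pi_x/2$.

## 4 Theory

How much regret remains once the objective is maximized perfectly? The last column of the table gives the answer. All proofs are in Appendix A.

**Theorem 1.** Under Assumption 1, $\Lambda>0$ and $\mathrm{Reg}_T^*\sim L_T$. For every bonus $b$ of type $(\beta,\tau)$, the $b$-policy satisfies

$$
\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{\mathrm{Reg}_T^*}=\Big(\beta+\frac\tau2\Big)^2.
$$

**For exact VBOS**, this gives $\mathrm{Reg}_T\sim\frac98\sigma_n^2\Lambda\ln^2T$. The proposed objective and F-LITE are asymptotically Bayes-optimal, although they use only posterior marginals and do not know the horizon. In particular, listing every candidate twice removes five ninths of the leading regret of VBOS.

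**For inexact VBOS**, we obtain a converse to Equation (1).

**Theorem 2.** Under Assumption 1, the following hold for every policy, which may depend on $T$.

(a) For every $s\in(1,3/2)$,

$$
\mathrm{Reg}_T+\frac{4s(s-1)}{(2s-1)(3-2s)}\,\mathcal D_T\ \ge\ \big(s^2-o(1)\big)\,\mathrm{Reg}_T^*.
$$

In particular, $\mathcal D_T=o(\ln^2T)$ implies $\liminf\mathrm{Reg}_T/\mathrm{Reg}_T^*\ge9/4$.

(b) If $\mathrm{Reg}_T\sim\mathrm{Reg}_T^*$, then $\mathcal D_T/\mathrm{Reg}_T\to\infty$.

Thus the divergence penalized in Equation (1) is necessary for optimal regret.

### 4.1 Insights: Where the Factor Comes From

The following calculation is informal. Take $\sigma_n=1$ and two candidates with gap $\Delta$. Suppose the worse one has been evaluated $c\ln t/\Delta^2$ times, so that its current probability is $q\approx c/(t\Delta^2)$. Equation (2) becomes

$$
\Delta\approx\underbrace{\frac{\beta\sqrt{2\ln t}}{\sqrt{c\ln t}/\Delta}}_{\text{runner-up}}+\underbrace{\frac{\tau}{\sqrt{2qt}}}_{\text{leader}}=\Delta\Big(\beta+\frac\tau2\Big)\sqrt{\frac2c}.
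$$

The first term alone, with $\beta=1$, gives the value $c=2$ of Lai & Robbins (1985). The second arises because $p\sqrt{2\ln(1/p)}$ has infinite slope at $p=1$. VBOS gains about $\sqrt{2q/t}$ merely by withholding probability $q$ from the leader. This raises $c$ to $9/2$. Any $\nu>1$ makes the slope finite, so a larger bonus leads to less exploration.

Bayesian regret is dominated by near ties between just two candidates. This is why the kernel and $|X|$ drop out of the ratio.

The formula $9\alpha^2/4$ might suggest using $\alpha=2/3$. That choice fails.

**Proposition 2.** Let $R\sim\mathcal N(0,I_2)$, $\sigma_n=1$ and $0<\alpha<1$. VBOS with $\sigma^t$ multiplied by $\alpha$ has $\mathrm{Reg}_T\ge T^{1-\alpha^2-o(1)}$.

Some nondegeneracy is also needed, since without it the ratio can be infinite.

**Proposition 3.** Let $R=(\theta,-\theta)$ with $\theta\sim\mathcal N(0,1)$, and let $\sigma_n=1$. Then $\mathrm{Reg}_T^*=O(\ln T)$, whereas exact VBOS has $\mathrm{Reg}_T=\Omega(\ln^2T)$.

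## 5 Related Work

O'Donoghue & Lattimore (2021) introduce VBOS with a $\tilde{\mathcal O}(\sqrt{|X|T})$ guarantee, and Tarbouriech et al. (2023) extend it to reinforcement learning. Equation (1) is the closest result to ours. Menet et al. (2026b) bound the soft regret of KL-regularized Thompson sampling at a similar rate. In contrast to these upper bounds, Theorem 1 identifies the limit, and Theorem 2 bounds the divergence from below.

Menet et al. (2025) derive the threshold form of VBOS and introduce F-LITE with its variational objective. They find empirically that it estimates PoM more accurately. We prove that sampling from it is asymptotically Bayes-optimal. Qu et al. (2025) also improve a Thompson-type policy by changing its regularizer, starting from an exact variational description of Thompson sampling.

The benchmark $L_T$ and the method of integrating over near ties are due to Lai (1987), who attains the benchmark with a horizon-dependent index; see also Kaufmann (2018). Atsidakou et al. (2023) give finite-time logarithmic Bayesian bounds for BayesUCB, which match Lai's rate up to constant factors. These works do not treat variational policies.

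Finally, three ingredients have precedents. Bounding a maximum by exceedances over a threshold goes back to Lai & Robbins (1976). Exploration at rate $1/(t\Delta^2)$ from a square-root regularizer is familiar from Tsallis-INF (Zimmert & Seldin, 2021). Proposition 2 parallels the polynomial regret of Thompson sampling with deflated variance (e.g., Guo et al., 2026, Theorem 12).

## 6 Conclusion

Exact VBOS incurs $9/4$ times the optimal Bayesian regret, and accurate fine-tuning inherits this loss. The cause is the slope of the objective at the vertices of the simplex. Removing that singularity gives an equally tractable objective whose maximizer is asymptotically optimal.

### 6.1 Limitations and Future Work

Our results concern sequential cumulative regret under a correctly specified, fixed prior. The factor $9/4$ appears once the policy concentrates on one candidate, which may take very long on language-model domains. We make no claim about best-seen reward at practical budgets. We also do not claim that the tradeoff in Theorem 2(a) is tight for intermediate $s$. The exact frontier between regret and divergence remains open, as does the regime where $|X|$ grows with $T$.

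## References

- Atsidakou, Kveton, Katariya, Caramanis, Sanghavi (2023). Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.
- Guo, Xu, Xu, Zhang (2026). Uncertainty-aware selection of online algorithms with simulator ensembles. arXiv:2609.32170.
- Kaufmann (2018). On Bayesian index policies for sequential resource allocation. *Ann. Statist.*
- Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*
- Lai, Robbins (1976). Maximally dependent random variables. *PNAS*.
- Lai, Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Menet, Hübotter, Kassraie, Krause (2025). LITE: Efficiently estimating Gaussian probability of maximality. *AISTATS*.
- Menet, Terzić, Hersche, Krause, Rahimi (2026a). Thompson sampling via fine-tuning of LLMs. *ICLR*; arXiv:2510.13328.
- Menet, Krause, Rahimi (2026b). POETS: Uncertainty-aware LLM optimization via compute-efficient policy ensembles. arXiv:2605.07775.
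- O'Donoghue, Lattimore (2021). Variational Bayesian optimistic sampling. *NeurIPS*.
- Qu, Namkoong, Zeevi (2025). A broader view of Thompson sampling. arXiv:2510.07208.
- Tarbouriech, Lattimore, O'Donoghue (2023). Probabilistic inference in reinforcement learning done right. *NeurIPS*.
- Zimmert, Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## Appendix A: Proofs

### A.1 Proof Sketches

**Theorem 1.** One random variable $M$, of size about $\sqrt{\ln\ln T}$, controls all posterior errors. For the upper bound, we count evaluations of each candidate per evaluation of the most probable one. Above a logarithmic barrier, Equation (2) limits the growth of this count. For the lower bound, we restrict to near ties and show that regret below a barrier forces further exploration. The two barriers have the same constant.

**Theorem 2.** Below the barrier, an arbitrary policy must either explore as much as VBOS or pay in divergence. The divergence in the best candidate's coordinate alone suffices.

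### A.2 Formal Proofs

**Conventions.** Dividing rewards by $\sigma_n$ divides $\mathrm{Reg}_T$, $\mathcal D_T$ and $L_T$ by $\sigma_n$, so we take $\sigma_n=1$. Constants $C$ may depend on the prior, the bonus and fixed auxiliary parameters, but not on $T$ or the policy. Within a round we drop the superscript $t$.

Write $R_x=\mathbb E R_x+\langle\phi_x,\theta\rangle$ with $\theta\sim\mathcal N(0,I)$. Draw the noise of every candidate in advance, and let $S_x(k)$ be the sum of its first $k$ noise values. Let $\mathcal G$ be generated by $\theta$ and all noise values, and write $\mathbb E_{\mathcal G}$ for conditional expectation. Given $\mathcal G$ and $\mathcal H^t$, the action $x^t$ still has law $\pi^t$.

Let $N_x$ count the evaluations of $x$ before round $t$, and set

$$
V:=I+\sum_xN_x\phi_x\phi_x^\top,\qquad W:=\sum_x\max_{1\le k\le T}\frac{|S_x(k)|}{\sqrt k},\qquad M:=1+\|\theta\|+W.
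$$

Then $\sigma_x=\|\phi_x\|_{V^{-1}}\le\min(C,N_x^{-1/2})$. The posterior mean satisfies $\hat\theta-\theta=V^{-1}(-\theta+\sum_x\phi_xS_x(N_x))$, so $\|\hat\theta-\theta\|_V\le M$. Hence, for all $t\le T$ and all vectors $u$,

$$
|\langle u,\hat\theta-\theta\rangle|\le M\|u\|_{V^{-1}},\qquad\text{in particular}\quad|\mu_x-R_x|\le M\sigma_x.\tag{3}
$$

Almost surely, all reward differences are nonzero and at most $CM$ in absolute value. We also use

$$
\Delta_x:=R^*-R_x,\qquad r_t:=\sum_x\pi_x^t\Delta_x,\qquad G_t:=\sum_{i<t}\Delta_{x^i},\qquad\varrho:=\mathbb E[R^*|\mathcal H^T]-\max_x\mu_x^T,
$$

together with $\rho:=(\beta+\tau/2)^2$, $\omega(u):=\min(1/u,\sqrt T)$, and $\psi(z):=\mathbb E(Z-z)_+$ for standard normal $Z$. We have $\psi(z)\ge\Phi(-z-1)$. For $z\ge0$, integrating $\Phi(-z-u)\le e^{-u^2/2}\Phi(-z)$ over $u\ge0$ gives $\psi(z)\le2\Phi(-z)$.

For $\epsilon\in(0,1/4)$, the *near-tie event* $E$ requires that:

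- the gap $\Delta$ between the two best candidates lies in $[T^{-1/2+\epsilon},T^{-\epsilon}]$;
- every other candidate $y$ has $\Delta_y>\epsilon$;
- $M\le(\ln T)^{1/4}$.

On $E$, let $\ell_t:=\ln(t\Delta^2)$. Call a round $t\le T$ *$c$-lean* if $\ell_t\ge\epsilon\ln T$ and $G_t\le c\,\ell_t/\Delta$.

**Proof of Proposition 1.** The derivative of $p\sqrt{2\ln(\nu/p)}$ is $b_V(p/\nu)$. The function $b_V$ is strictly decreasing, and $b_V(1/2)>0$. Since $b_V(p)^2\ge2\ln(1/p)-2$, we have $\Phi(-b_V(p))\le e^{-b_V(p)^2/2}\le ep$ for $p\le1/2$. On that range, the second and third bonuses dominate $b_V$. The fourth satisfies $\Phi(-b(p))=p$. The limits follow from $-\ln(1-q)\sim q$, the finiteness of $b_V(1/\nu)$, and $-\Phi^{-1}(p)\sim\sqrt{2\ln(1/p)}$. ∎

**Proof of Theorem 1.** We use Lemmas 1–4, proved below. Lemma 4(ii) gives $\Lambda>0$.

*Upper bound.* Run the $b$-policy, and let $a_t$ be a most probable candidate under $\pi^t$. For $a=a_t$ we have $\pi_a\ge1/|X|$. For $x\ne a$ we have $\pi_x\le1/2$, and so $b(\pi_x)\ge0$. By (2) and (3), there is a constant $C_0$ with

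$$
\kappa-R_a\le C_0M\sigma_a.\tag{4}
$$

Thus $\Delta_a\le\sum_{x\ne a}(R_x-\kappa)_++C_0M\sigma_a$, which implies

$$
\Delta_a\le2\sum_{x\ne a}(R_x-\kappa)_++\Delta_a\mathbf 1\{\Delta_a\le2C_0M\sigma_a\}.
$$

By Definition 1, $\mathbb E[(R_x-\kappa)_+|\mathcal H^t]=\sigma_x\psi(b(\pi_x))\le C\pi_x\sigma_x$ for $x\ne a$. Since $r_t=\Delta_a+\sum_{x\ne a}\pi_x(R_a-R_x)$, we obtain $\mathrm{Reg}_T\le\mathrm I+C\cdot\mathrm{II}+\mathrm{III}$, where

$$
\mathrm I:=\mathbb E\sum_t\sum_{x\ne a_t}\pi_x(R_{a_t}-R_x)_+,\qquad\mathrm{II}:=\mathbb E\sum_t\sum_{x\ne a_t}\pi_x\sigma_x,
$$

$$
\mathrm{III}:=\mathbb E\sum_t\Delta_{a_t}\mathbf 1\{\Delta_{a_t}\le2C_0M\sigma_{a_t}\}.
$$

Fix an ordered pair $a\ne x$, and set

$$
\delta:=|R_a-R_x|,\quad J_a:=\mathbb E_{\mathcal G}\#\{t\le T:a_t=a\},\quad n_{ax}:=\mathbb E_{\mathcal G}\#\{t\le T:a_t=a,\ x^t=x\}.
$$

Both counts are at most $T$.

*Term III.* By Lemma 1(ii), a suboptimal $a$ contributes at most $CM^2\omega(\Delta_a)$ given $\mathcal G$. Lemma 4(i) gives $\mathrm{III}=o(\ln^2T)$.

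*Term II.* At the $k$-th evaluation counted in $n_{ax}$, we have $\sigma_x\le C/\sqrt k$. By Jensen's inequality and Lemma 1(i), the pair contributes at most $C\sqrt{n_{ax}}\le CM\sqrt{\ln T}\,\omega(\delta)$ given $\mathcal G$. Lemma 4(i) gives $\mathrm{II}=o(\ln^2T)$.

*Term I.* The pair contributes only if $R_a>R_x$. By Lemma 1(i), its contribution given $\mathcal G$ is then

$$
\delta\,n_{ax}\le c\,\frac{\ln(1+J_a\delta^2)}\delta+CM^2\omega(\delta)
$$

for any fixed $c>2\rho$. The last term is again negligible.

Suppose $a$ is suboptimal, so that the best candidate is a third one, $y$. Lemma 1(ii), $\delta\le CM$ and $\ln(1+T\delta^2)\le\delta\sqrt T$ give

$$
\frac{\ln(1+J_a\delta^2)}\delta\le CM^2\omega(\delta)\Big(1+\ln\big(1+|R_y-R_a|^{-2}\big)\Big).
$$

By Lemma 4(i), this case contributes $o(\ln^2T)$. If $a$ is optimal, we use $J_a\le T$ and $\delta=\Delta_x$. Summing over pairs with Lemma 4(ii) gives $\mathrm I\le(c/2+o(1))L_T$. Letting $c\downarrow2\rho$ proves $\limsup\mathrm{Reg}_T/L_T\le\rho$.

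*Lower bound for the $b$-policy.* Fix $0<c<2\rho$. Lemma 2(ii) applies with $w=c$. It gives $r_t\ge c/(t\Delta)$ in every $c$-lean round. Lemma 3 yields $\liminf\mathrm{Reg}_T/L_T\ge c/2$. Let $c\uparrow2\rho$.

*The benchmark.* For any policy, $\max_x\mu_x^t$ is a submartingale. Hence $\mathbb Er_t\ge\mathbb E\varrho$ for all $t\le T$, and $T\,\mathbb E\varrho\le\mathrm{Reg}_T$. For $c<2$ and $\lambda>0$, Lemma 2(i) gives

$$
(1+\lambda)\mathrm{Reg}_T\ge\mathbb E[G_T+\lambda T\varrho]\ge c\,\mathbb E[\mathbf 1_E\,\ell_T/\Delta].
$$

Apply Lemma 4(iii), then let $c\uparrow2$ and $\lambda\downarrow0$. This shows $\liminf\mathrm{Reg}_T^*/L_T\ge1$. Any bonus of type $(1,0)$ supplies the matching upper bound. ∎

**Lemma 1 (Counting evaluations).** For the $b$-policy and any fixed $c>2\rho$:

(i) $n_{ax}\le\delta^{-2}\big(c\ln(1+J_a\delta^2)+CM^2\big)$.

(ii) If $\Delta_a>0$, then $\mathbb E_{\mathcal G}\#\{t\le T:a_t=a,\ \Delta_a\le2C_0M\sigma_a\}\le CM^2/\Delta_a^2$, and $J_a\le e^{CM^2}/\Delta_a^2$.

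*Proof.* (i) Choose $c_1\in(2\rho,c)$, $\beta'>\beta$ and $\tau'>\tau$ with $\xi:=1-(\beta'+\tau'/2)\sqrt{2/c_1}>0$. Definition 1 gives, for all $p\in(0,1)$,

$$
b(p)\le\beta'\sqrt{2\ln(1/p)}+C,\qquad-b(p)\le\tau'\sqrt{\frac p{2(1-p)}}+C.
$$

In a round with $a_t=a$, let $v:=\pi_x/\pi_a\le1$. By (2), $\mu_a-\mu_x=\sigma_xb(\pi_x)-\sigma_ab(\pi_a)$, which is at least $-C\sigma_a$. Using $\pi_x\ge v/|X|$, $1-\pi_a\ge\pi_x$ and (3), we get for some constant $C_1\ge1$

$$
\delta\le\sigma_x\beta'\sqrt{2\ln(1/v)}+\sigma_a\frac{\tau'}{\sqrt{2v}}+C_1M(\sigma_a+\sigma_x).\tag{5}
$$

Among rounds $i<t$ with $a_i=a$, let $j_t$ and $k_t$ count the evaluations of $a$ and $x$. Then $\sigma_a\le j_t^{-1/2}$ and $\sigma_x\le k_t^{-1/2}$. Define

$$
m:=\Big\lceil\Big(\frac{3C_1M}{\xi\delta}\Big)^2\Big\rceil,\qquad g(j):=\begin{cases}1,&j<m,\\c_1/(j\delta^2),&j\ge m,\end{cases}\qquad f(j):=\sum_{i=0}^{j-1}g(i),
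$$

and $U_t:=k_t-f(j_t)-c_1m$. Note that $\delta^{-2}\le m\le CM^2\delta^{-2}$ and $g\le c_1$.

We claim that $a_t=a$ and $U_t\ge0$ imply $v\le g(j_t)$. This is immediate if $j_t<m$. If $j:=j_t\ge m$, then $\ln(m\delta^2)\le m\delta^2$ gives

$$
k_t\ge c_1m+m+c_1\delta^{-2}\ln(j/m)\ge m+c_1\delta^{-2}\ln(j\delta^2).
$$

If $v>g(j)$, then $1/v<j\delta^2/c_1<j\delta^2$. The right side of (5) is then at most

$$
\delta\big(\beta'\sqrt{2/c_1}+\tau'/\sqrt{2c_1}+2\xi/3\big)=\delta(1-\xi/3),
$$

a contradiction. This proves the claim.

When $a_t=a$, the process $U$ increases by $1$ with probability $\pi_x$ and decreases by $g(j_t)$ with probability $\pi_a$. It does not move otherwise. When also $U_t\ge0$, the claim shows that the increment has nonpositive mean and second moment at most $Cg(j_t)\pi_a$. Here $g(j_t)\pi_a$ is the mean increment of $f(j_t)$. When $U_t<0$, the quantity $(U-1)_+^2$ is zero both before and after the step. The derivative of $(u-1)_+^2$ is nonnegative and 2-Lipschitz, so summing over rounds gives

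$$
\mathbb E_{\mathcal G}(U_{T+1}-1)_+^2\le CF,\qquad F:=\mathbb E_{\mathcal G}f(j_{T+1}).
$$

Therefore $n_{ax}\le c_1m+1+F+C\sqrt F\le(c/c_1)F+Cm$. Finally, $f(j)\le m+c_1\delta^{-2}(1+\ln(1+j\delta^2))$ and $\mathbb E_{\mathcal G}j_{T+1}\le J_a$. Jensen's inequality proves (i).

(ii) For $\mathcal G$-measurable $n$ and $p$, the conditional expected number of rounds with $N_y\le n$ and $\pi_y\ge p$ is at most $(n+1)/p$. In the rounds of the first assertion, $N_a\le CM^2/\Delta_a^2$ and $\pi_a\ge1/|X|$. This proves that assertion.

In any other round with $a_t=a$, (2)–(4) give for the best candidate $y$

$$
\Delta_a/2\le R_y-\kappa\le\sigma_y\big(M-b(\pi_y)\big).
$$

Hence $0\le b(\pi_y)<M$ and $N_y\le4M^2/\Delta_a^2$. Since $b(p)\ge\sqrt{\ln(1/p)}-C$ for $p\le1/2$, we have $\pi_y\ge e^{-CM^2}$. The same counting bound completes the proof. ∎

**Lemma 2 (Near ties).** Fix $\epsilon$ and the positive parameters below. For all large $T$, uniformly over $E$, rounds and policies, the following hold, where $a$ is the best candidate.

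(i) If $c<2$, then $G_T+\lambda T\varrho\ge c\,\ell_T/\Delta$.

(ii) If $\beta\sqrt{2/c}+\tau/\sqrt{2w}>1$, then in every $c$-lean round the maximizer $\bar\pi$ of $\mathcal V_b^t$ satisfies $1-\bar\pi_a\ge w/(t\Delta^2)$.

(iii) If $\xi<1$ and $c<2/(1-\xi)^2$, then in every $c$-lean round

$$
r_t+\lambda D_t\ge\frac{\lambda}{2\xi(1+\lambda\xi)}\cdot\frac{1-o(1)}{t\Delta}.
$$

*Proof.* Let $x$ be the runner-up, and let $\varsigma_y$ be the posterior standard deviation of $R_a-R_y$. By Assumption 1, there is a vector $u$, depending only on the pair, with $\langle u,\phi_x\rangle=1$ and $\langle u,\phi_a\rangle=0$. On $E$ we have $G_t/\Delta\ge N_x+\epsilon T^\epsilon\sum_{y\ne a,x}N_y$. Thus $\|u\|_V^2\le C+G_t/\Delta$ for large $T$. Cauchy–Schwarz, and the same argument with $a$ and $x$ exchanged, give

$$
\max(\sigma_x^{-2},\varsigma_x^{-2})\le C+G_t/\Delta,\qquad t-1-G_t/\Delta\le N_a\le\sigma_a^{-2}\le C+t+G_t/\Delta.\tag{6}
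$$

(i) We may assume $G_T<c\,\ell_T/\Delta$. Let $y$ maximize $\mu_y^T$. Note that $\ell_T\ge2\epsilon\ln T$ and $M^2=o(\ell_T)$.

If $y=a$, then (6) gives $\varsigma_x\ge(1-o(1))\Delta/\sqrt{c\,\ell_T}$. By (3),

$$
\varrho\ge\mathbb E[(R_x-R_a)_+|\mathcal H^T]\ge\varsigma_x\,\psi(\Delta/\varsigma_x+M)\ge\Delta e^{-(c/2+o(1))\ell_T}.
$$

If $y\ne a$, then (3) gives $(\mu_y-\mu_a)+\Delta\le M\varsigma_y$, with both summands nonnegative. Therefore

$$
\varrho\ge\varsigma_y\,\psi\big((\mu_y-\mu_a)/\varsigma_y\big)\ge\Delta\psi(M)/M\ge\Delta e^{-o(\ell_T)}.
$$

In both cases, $\lambda T\varrho\ge\Delta^{-1}e^{(1-c/2-o(1))\ell_T}\ge c\,\ell_T/\Delta$.

(ii) Put $q_0:=w/(t\Delta^2)\le wT^{-\epsilon}$. In a lean round, $G_t/\Delta\le ct\ell_te^{-\ell_t}=o(t)$. By (6),

$$
\sigma_a=(1+o(1))\,t^{-1/2},\qquad\sigma_x\ge(1-o(1))\,\Delta/\sqrt{c\,\ell_t}.
$$

If $1-\bar\pi_a<q_0$, then also $\bar\pi_x<q_0$. Equations (2) and (3) give

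$$
\Delta\ge\sigma_x\big(b(q_0)-M\big)+\sigma_a\big(-b(1-q_0)-M\big)\ge\Delta\Big(\beta\sqrt{2/c}+\tau/\sqrt{2w}-o(1)\Big).
$$

This is impossible for large $T$.

(iii) Apply (ii) with $b=b_V$ and $w=1/(2\xi^2)$. It gives $1-\tilde\pi_a\ge q_0$. Put $q:=1-\pi_a$, so that $r_t\ge\Delta q$. If $q\ge q_0$, the claim follows at once. Suppose $q<q_0$. By (2),

$$
D_t=\sum_y\sigma_y\int_{\pi_y}^{\tilde\pi_y}\big(b_V(p)-b_V(\tilde\pi_y)\big)\,dp,
$$

and every summand is nonnegative. Keeping only $y=a$ and using monotonicity,

$$
D_t\ge\sigma_a\int_q^{q_0}\big(b_V(1-q_0)-b_V(1-p)\big)\,dp=\sigma_a\Big(\frac{(\sqrt{q_0}-\sqrt q)^2}{\sqrt{2q_0}}-o(\sqrt{q_0})\Big).
$$

Since $\sigma_a/\sqrt{2q_0}=(1+o(1))\xi\Delta$, we obtain

$$
r_t+\lambda D_t\ge\Delta\big(q+\lambda\xi(\sqrt{q_0}-\sqrt q)^2-o(q_0)\big)\ge\Delta q_0\Big(\frac{\lambda\xi}{1+\lambda\xi}-o(1)\Big).
$$

The last step minimizes a quadratic in $\sqrt q$. Substituting $q_0$ proves (iii). ∎

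**Lemma 3 (Summing lean rounds).** Let $\zeta_t\ge r_t$ for all $t$. Suppose that, for each fixed $\epsilon$, we have $\zeta_t\ge(1-o(1))c/(t\Delta)$ uniformly over $E$ and its $c$-lean rounds. Then $\mathbb E\sum_{t\le T}\zeta_t\ge(c/2-o(1))L_T$.

*Proof.* Let $Y:=\max_{t\le T}|G_t-\sum_{i<t}r_i|$ and $Q:=\mathbb E\sum_t\zeta_t$. Doob's inequality gives $\mathbb E_{\mathcal G}Y^2\le4\max_y\Delta_y\cdot\mathbb E_{\mathcal G}\sum_tr_t$. By Cauchy–Schwarz, $\mathbb EY\le C\sqrt Q$.

On $E$, put $t_0:=\lceil T^\epsilon/\Delta^2\rceil$. Let $t_1$ be the last round in $[t_0,T]$ that is not lean, or $t_1:=t_0$ if there is none. In both cases $G_{t_1}\ge c\ln(t_1/t_0)/\Delta$, and all later rounds are lean. Hence

$$
\sum_t\zeta_t+Y\ge G_{t_1}+(1-o(1))\sum_{t=t_1+1}^T\frac c{t\Delta}\ge(1-o(1))\,\frac{c\ln(T^{1-\epsilon}\Delta^2)}\Delta.
$$

Taking expectations and applying Lemma 4(iii) gives $Q+C\sqrt Q\ge(c/2-o(1))L_T$. Since $L_T\to\infty$, the claim follows. ∎

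**Lemma 4 (Gaussian integrals).** Under Assumption 1:

(i) For $a\ne x$, $\mathbb E[M^2\omega(|R_a-R_x|)]=O(\ln T\,\ln\ln T)$. The same bound holds with an extra factor $\ln(1+|R_y-R_a|^{-2})$ in the expectation, for $y\notin\{a,x\}$.

(ii) $\Lambda>0$, and $\sum_x\mathbb E[\mathbf 1\{\Delta_x>0\}\ln(1+T\Delta_x^2)/\Delta_x]\sim L_T/2$.

(iii) $\liminf_{\epsilon\to0}\liminf_{T\to\infty}L_T^{-1}\,\mathbb E[\mathbf 1_E\ln(T^{1-\epsilon}\Delta^2)/\Delta]\ge1/2$.

*Proof.* (i) The Gaussian maximal inequality on dyadic blocks gives

$$
\mathbb P\big[\max\nolimits_{k\le T}|S_x(k)|/\sqrt k>u\big]\le2(1+\log_2T)e^{-u^2/4}.
$$

Hence $\mathbb EW^2=O(\ln\ln T)$. Moreover, $M\le(1+W)(1+\|\theta\|)$, and $W$ is independent of $\theta$. The law of $\theta$ weighted by $(1+\|\theta\|)^2$ is at most a constant times $\mathcal N(0,2I)$. Under the latter law, the one or two reward differences involved have a nondegenerate Gaussian density, by Assumption 1. The claim follows from $\int\omega(|u|)e^{-u^2/C}du=O(\ln T)$ and $\int\ln(1+u^{-2})\,du<\infty$.

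(ii) For $\eta\ge0$, define

$$
h_\eta(u):=\sum_{a\ne x}p_{ax}(u)\,\mathbb P\big[R_a-R_y>\eta\ \ \forall y\notin\{a,x\}\ \big|\ R_a-R_x=u\big].
$$

Under the conditioning, $(R_a-R_y)_y$ is a fixed Gaussian vector shifted linearly in $u$. Each coordinate is nondegenerate by Assumption 1. Thus $h_\eta(u)$ is jointly continuous, and $h_0(0)=\Lambda$.

Some polyhedron $\{\theta:R_a=R^*\}$ has nonempty interior. It is not the whole space, because reward differences have positive variance. It therefore has a facet in a hyperplane $\{R_a=R_x\}$. That facet has positive conditional probability, so $\Lambda>0$.

The sum in (ii) equals $\int_0^\infty h_0(u)\ln(1+Tu^2)\,du/u$. For fixed $u_0>0$, the range $u>u_0$ contributes $O(\ln T)$, while $\int_0^{u_0}\ln(1+Tu^2)\,du/u\sim\frac14\ln^2T$. Let $u_0\downarrow0$.

(iii) By Markov's inequality, $\mathbb P[M>(\ln T)^{1/4}\mid R_a-R_x=u]\to0$ uniformly over $u\in[0,1]$. The law of $\Delta$ restricted to $E$ therefore has density $h_\epsilon(0)+o(1)$ on $[T^{-1/2+\epsilon},T^{-\epsilon}]$. Substituting $\Delta=T^{-z}$, the expectation equals

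$$
\big(h_\epsilon(0)+o(1)\big)\ln^2T\int_\epsilon^{1/2-\epsilon}(1-\epsilon-2z)\,dz.
$$

As $\epsilon\to0$, the integral tends to $1/4$ and $h_\epsilon(0)\to\Lambda$. ∎

**Proof of Theorem 2.** (a) Let $\lambda$ be the coefficient of $\mathcal D_T$, and put $\xi:=1-1/s$. Then

$$
\frac{\lambda\xi}{1+\lambda\xi}=4(s-1)^2,\qquad\frac\lambda{2\xi(1+\lambda\xi)}=2s^2=\frac2{(1-\xi)^2}.
$$

For every $c<2s^2$, Lemma 2(iii) lets us apply Lemma 3 to $\zeta_t:=r_t+\lambda D_t$. Let $c\uparrow2s^2$. The consequence for $\mathcal D_T=o(\ln^2T)$ follows by letting $s\uparrow3/2$.

(b) Fix an integer $J\ge1$, and put $\eta:=2^{-J}$. Suppose that $E$ holds and $G_T\le(2+\eta)\ell_T/\Delta$. For each $\xi\in\{2^{-1},\dots,2^{-J}\}$, consider the rounds with

$$
1-\xi<\ell_t/\ell_T\le1-\xi/2.
$$

They are $c$-lean for $c=(2+\eta)/(1-\xi)<2/(1-\xi)^2$, and their sum of $1/t$ is $(1+o(1))\xi\ell_T/2$. Lemma 2(iii) with $\lambda=1$ gives $r_t+D_t\ge(1-o(1))/(3\xi t\Delta)$ in each of them. The $J$ sets of rounds are disjoint, so $\sum_t(r_t+D_t)\ge J\ell_T/(7\Delta)$ for large $T$.

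Combine this with Lemma 2(i). For any $c'<2$ and $\lambda'>0$,

$$
G_T+\lambda'T\varrho+\frac{7\eta}J\sum_t(r_t+D_t)\ge(c'+\eta)\frac{\ell_T}\Delta.
$$

This inequality is immediate when $G_T>(2+\eta)\ell_T/\Delta$, so it holds on all of $E$.

Take expectations, and use $T\,\mathbb E\varrho\le\mathrm{Reg}_T\sim L_T$ and Lemma 4(iii). Letting $c'\uparrow2$ and $\lambda'\downarrow0$ gives

$$
1+\frac{7\eta}J\Big(1+\liminf\frac{\mathcal D_T}{L_T}\Big)\ge1+\frac\eta2.
$$

Thus $\liminf\mathcal D_T/L_T\ge J/14-1$, and $J$ was arbitrary. ∎

The last two proofs use the elementary bounds

$$
-b_V(1-q)\le\frac1{\sqrt{2q}}\quad(0<q<1),\qquad-b_V(1-q)\ge\frac1{2\sqrt q}-2\quad(0<q\le\tfrac12).\tag{7}
$$

**Proof of Proposition 2.** Equation (2) still holds with $b=\alpha b_V$. Fix $k\in\mathbb N$ and $\epsilon>0$, and put

$$
z:=\alpha\sqrt{2\ln T/(k+1)},\qquad y:=(1+2\epsilon)z(k+1)/k.
$$

Consider the event that $R_1\in[1,2]$, $R_2\in[-1,0]$, $S_2(j)\ge-j-2$ for all $j$, and the first $k$ observations of candidate 1 lie in $[-y-1,-y]$. Its probability is at least

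$$
C^{-1}e^{-k(y+3)^2/2}=T^{-\alpha^2(1+2\epsilon)^2(k+1)/k-o(1)}.
$$

On this event, $\mu_2\ge-2$ in every round.

During the first $k$ rounds, as long as candidate 2 has not been evaluated, $\sigma_2=1$ and $\mu_2-\mu_1\le y+1$. Equations (2) and (7) then give $\pi_1\ge1/(C\ln T)$. So all $k$ rounds select candidate 1 with conditional probability $T^{-o(1)}$.

From then on, until candidate 1 is selected again, $\sigma_1^2=1/(k+1)$, $\sigma_2^2=1/(t-k)$ and $\mu_2-\mu_1\ge(1+\epsilon)z$ for large $T$. If $\pi_1\ge1/T$, then $\alpha\sigma_1b_V(\pi_1)\le z$, and (2) and (7) give $\epsilon z\le\sigma_2/\sqrt{2\pi_1}$. Hence

$$
\pi_1\le\frac1T+\frac1{2\epsilon^2z^2(t-k)}.
$$

For large $T$, these bounds are at most $1/2$ and sum to $O(1)$ over $t\le T$. With conditional probability bounded away from zero, candidate 1 is not selected again, and the regret is at least $T-k$. Since $k$ and $\epsilon$ were arbitrary, the claim follows. ∎

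**Proof of Proposition 3.** Either action yields a unit-noise observation of $\theta$. Thus $\sigma_x^t=t^{-1/2}$, and the posterior mean of $\theta$ is $m_t\sim\mathcal N(0,1-1/t)$. The greedy policy has regret $\mathbb E|\theta|-\mathbb E|m_t|\le1/t$ in round $t$, so $\mathrm{Reg}_T^*=O(\ln T)$.

Under VBOS, let $q\le1/2$ be the probability of the candidate with the lower posterior mean. Equations (2) and (7) give $2|m_t|\sqrt t\ge1/(2\sqrt q)-2$, and hence $q\ge1/(32(1+tm_t^2))$. For $t\ge2$, the regret in round $t$ is therefore at least

$$
\mathbb E\big[2|m_t|\,q\big]\ge\frac1{16}\,\mathbb E\frac{|m_t|}{1+tm_t^2}\ge\frac{\ln t}{Ct}.
$$

Summing over $t$ gives $\Omega(\ln^2T)$. ∎
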